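# Robust Learning of Bounded-Depth Bayesian Networks with Arbitrary Conditional Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network on a known graph can be learned from clean data by counting, but a small fraction of corrupted samples can ruin the result. Existing efficient algorithms with dimension-free error require every parent configuration to be likely and every conditional probability to be bounded away from zero. In this paper, we remove both requirements for networks of bounded depth. Specifically, for bounded depth and in-degree, we give a polynomial-time algorithm that takes $\epsilon$-corrupted samples from an arbitrary distribution and returns a network with squared Hellinger error $O(\mathrm{OPT}+\epsilon)$, where $\mathrm{OPT}$ is the error of the best network on the graph. This is optimal up to a constant that depends only on the depth. Quasi-polynomial time suffices when the in-degree is unrestricted. It also suffices for binary networks of bounded in-degree when only the layers are known, and not the parents. The proof approximates a self-normalized test statistic by a low-degree function, which a semidefinite program can then control.

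## 1 Introduction

Bayesian networks describe a joint distribution by one conditional probability table per variable. When the graph is known and the data are clean, empirical frequencies estimate these tables efficiently (Dasgupta, 1997). Much less is understood when some samples are corrupted or the model is only approximately correct. Small errors in the individual tables can then add up to a large error in the joint distribution.

Several works have designed efficient algorithms whose error does not grow with the number of variables. Specifically, Diakonikolas et al. (2016) treated binary product distributions, and Arulandu et al. (2025) obtained nearly optimal total variation error for them. Cheng et al. (2018) handled binary networks on any known graph under two assumptions: all conditional probabilities lie in $[c,1-c]$, and every parent configuration has probability at least $\alpha\gtrsim\epsilon\sqrt{\log(1/\epsilon)}/c$. Their total variation error is $\epsilon\sqrt{\log(1/\epsilon)}/(\alpha c)$. Cheng and Lin (2021) obtained nearly linear running time under assumptions of the same two kinds.

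These assumptions already fail for a two-layer network of diseases and symptoms in which one disease has prevalence below $\epsilon$. They are statistically unnecessary (Baraud and Birgé, 2018). To our knowledge, it has been open whether an efficient algorithm can do without them, even for two layers.

In this work, we answer this question for every fixed depth. Our contributions are as follows.

- For a known graph of bounded depth and in-degree, we properly learn to squared Hellinger error $O(\mathrm{OPT}+\epsilon)$ in polynomial time. The tables, alphabets, out-degrees and treewidth are unrestricted. Without a bound on the in-degree, the time is quasi-polynomial.
- Cheng et al. (2018) also asked for an extension to unknown graphs. For binary networks of bounded depth and in-degree, we obtain the same error in quasi-polynomial time from the partition into layers alone.

The question for unbounded depth remains open.

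**Notations.** We write $[N]=\{1,\dots,N\}$ and use $\mathbb 1[\cdot]$ for indicators. For $S\subseteq[N]$, we write $\operatorname{Avg}_S z_s=N^{-1}\sum_{s\in S}z_s$, and omit $S$ when $S=[N]$. The Hellinger distance is defined by $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. It satisfies $H^2/2\le\mathrm{TV}\le H$ and does not increase under marginalization. Moreover, $H^2$ is subadditive over product distributions.

## 2 Related Work

**Learning under misspecification.** The $\rho$-estimator of Baraud and Birgé (2018) attains a constant approximation factor in Hellinger distance, but searches over the entire model class. Rohatgi et al. (2025) showed that next-token objectives can lose a factor linear in the sequence length. For autoregressive linear models with bounded logits, Jiang et al. (2026) reduced this factor to a square root and proved that proper learners cannot improve its order unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Agnostic guarantees for Bayesian networks in KL divergence are available for several graph classes (Bhattacharyya et al., 2024). They do not imply robustness, since a few outliers can make the best KL divergence grow with the dimension.

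**Convex relaxations and low-degree approximation.** Relaxing outlier indicators jointly with the parameters follows the sum-of-squares approach of Hopkins and Li (2018) and Kothari et al. (2018). Our median rounding is a form of the threshold rounding used for vertex cover (Hochbaum, 1982). Diakonikolas et al. (2018) controlled low-degree polynomials on corrupted data by comparison with a reference distribution. Our approximation lemma adapts the sensitivity bound for narrow DNF formulas (Boppana, 1997) and low-degree approximation on product spaces (Blais et al., 2010) to a self-normalized statistic. The change of measure in Appendix A.3 also appears in Jiang et al. (2026).

## 3 Problem Setup

In this section, we define the learning task and a notation that covers both of our settings.

### 3.1 Bayesian Networks and Corrupted Samples

Let $X_1,\dots,X_d$ take values in finite alphabets of size at least two. The nodes are partitioned into layers $V_1,\dots,V_h$, and the parents $\mathrm{pa}(i)$ of each node lie in earlier layers. For a set $U$ of nodes, $\mathrm{An}(U)$ consists of $U$ and all its ancestors. We consider two model classes $\mathcal P$.

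- **Known graph.** The learner is given a graph $G$ whose longest directed path has $h$ nodes. Each node is assigned to a layer by the longest path ending at it. The class $\mathcal P$ contains all networks on $G$. We let $m$ be the total number of table entries and $a=\max_i|\mathrm{An}(\{i\})|$.
- **Unknown parents.** The variables are binary, and the learner is given the layers and an integer $r\ge1$. The class $\mathcal P$ contains all networks with these layers and in-degree at most $r$. We let $m=2^{r+1}d$.

An *$\epsilon$-corrupted sample* from a distribution $D$ consists of $N$ independent draws, of which an adversary who sees all of them replaces at most $\epsilon N$. We make no assumption on $D$, and set $\mathrm{OPT}=\min_{P\in\mathcal P}H^2(D,P)$.

### 3.2 Discretized Tables

Let $L=\lceil2m/\epsilon\rceil$ and $\Gamma=\{1/L,2/L,\dots,1\}$. To *round* a probability vector $p$ on $q$ symbols, replace $p_b$ by $(1+\lfloor(L-q)p_b\rfloor)/L$ and give the leftover mass to the first symbol. The result has entries in $\Gamma$ and is at least $(1-q/L)p$ entrywise. Rounding any collection of tables of a network $P$ therefore gives a network $P'\ge(1-m/L)P$, so

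$$H^2(P,P')\le\epsilon. \tag{1}$$

Fix a layer $V_\ell$. Write $x$ for the values of the earlier layers and $y$ for the values of $V_\ell$. A *slot* $j$ consists of a node $i\in V_\ell$, a symbol $b$, and an indicator $t_j(x)$ that says when the slot is active. We put $Y_j=\mathbb 1[y_i=b]$. Each slot is to be filled with a *candidate* from a set $\mathcal C$ of $\Gamma$-valued functions of $x$.

- For a known graph, there is one slot per table entry $(i,\pi,b)$, with $t_j(x)=\mathbb 1[x_{\mathrm{pa}(i)}=\pi]$. The candidates are the constants in $\Gamma$.
- For unknown parents, there is one slot per pair $(i,b)$, with $t_j=1$. The candidates are all $\Gamma$-valued functions of at most $r$ coordinates.

In both cases, exactly one slot is active for each $x$, $i$ and $b$.

## 4 Main theory

Let $\delta$ be the failure probability. For a known graph, put $T=1$. For unknown parents, let $T$ be the least odd integer above $32\log(8d/(\epsilon\delta))$, and put $a=(2rT+1)^h$. In both cases let $k=C_0a$, where $C_0$ is an absolute constant fixed in Appendix A.4.

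The algorithm fits one layer at a time. Suppose it has built a network $Q$ on the layers before $V_\ell$. From now on, ancestors refer to the graph of $Q$. Let $\mathcal F$ be the span of all functions that depend only on $x_{\mathrm{An}(U)}$ for some $U$ with $|U|\le k$. Let $\mathcal F_j=\{t_jf:f\in\mathcal F\}$.

The program for layer $V_\ell$ has the following variables:

- a probability vector $\mu_j$ on $\mathcal C$ for each slot, with $\mu=(\mu_{jc})$;
- for each sample $(x_s,y_s)$, an outlier weight $o_s$ and a vector $\xi_s=(\xi_{s,jc})$, the part of $\mu$ that the sample is excused from fitting;
- a symmetric matrix $A$ indexed by pairs $(j,c)$, with diagonal blocks $A_{jj}$;
- a scalar $\eta\in[0,2]$.

For a family $f=(f_{jc})$ with $f_{jc}\in\mathcal F_j$, define

$$R_s(f)=\sum_{j,c}(\mu_{jc}-\xi_{s,jc})\,f_{jc}(x_s)\,\big(Y_{sj}-c(x_s)\big),\qquad \|f\|_\mu^2=\sum_{j,c}\mu_{jc}\,\mathbb E_Q\big[c\,f_{jc}^2\big].$$

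We minimize $\eta$ subject to the following constraints, for all $s$, $j$ and $f$:

$$0\le\xi_s\le\mu,\qquad \sum_c\xi_{s,jc}\le o_s\le1,\qquad \operatorname{Avg}o_s\le\eta, \tag{P1}$$

$$\begin{pmatrix}o_s&\xi_s^\top\\ \xi_s&A\end{pmatrix}\succeq0,\qquad A_{jj}\preceq2\operatorname{diag}(\mu_j), \tag{P2}$$

$$\operatorname{Avg}R_s(f)^2\le5\|f\|_\mu^2,\qquad\big(\operatorname{Avg}R_s(f)\big)^2\le\eta\|f\|_\mu^2. \tag{P3}$$

The second condition in (P3) asks the tables to agree with frequency counts under every weighting of the samples by a function in $\mathcal F$. The first prevents a few samples from dominating these counts. Appendix A.1 shows that this is a semidefinite program.

> **Algorithm 1: Layerwise Semidefinite Fitting**
>
> Start with the empty network $Q$. For $\ell=1,\dots,h$:
>
> 1. Compute a point satisfying (P1)–(P3) whose value $\eta$ is within $\epsilon$ of the minimum.
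> 2. For a known graph, let $\hat\theta_j\in\Gamma$ be a median of $\mu_j$. For unknown parents, let $\hat\theta_j(x)$ be the pointwise median of $T$ candidates drawn independently from $\mu_j$.
> 3. For each $i\in V_\ell$ and each parent configuration, normalize the values $\hat\theta_j(x)$ of the active slots and round the result. Append these tables to $Q$.
>
> Output $Q$.

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds for every known graph $G$, every distribution $D$, and all $\epsilon,\delta\in(0,1/2)$. Given an $\epsilon$-corrupted sample of size*

$$N=\Big\lceil m^{Ca^2}\,\epsilon^{-1}\log\tfrac1{\epsilon\delta}\Big\rceil,$$

*Algorithm 1 runs in time polynomial in $N$ and returns a Bayesian network $Q$ on $G$. With probability at least $1-\delta$,*

$$H^2(D,Q)\le C^h(\mathrm{OPT}+\epsilon). \tag{2}$$

If $G$ has in-degree $r$, then $a\le(r+1)^{h-1}$, so the time is polynomial for fixed $r$ and $h$. Since $r\le\log_2m$ always holds, the time is quasi-polynomial for every graph of fixed depth.

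When $D$ is itself a network on $G$, Theorem 4.1 gives $\mathrm{TV}(D,Q)\le C^{h/2}\sqrt\epsilon$, whatever its tables are. For fixed $h$, bound (2) is optimal up to a constant factor. No network on $G$ beats $\mathrm{OPT}$, and corruption can hide the difference between $\mathrm{Bernoulli}(0)$ and $\mathrm{Bernoulli}(\epsilon/2)$.

**Theorem 4.2.** *Fix $r$ and $h$ in the setting of unknown parents. With sample size and running time $\exp\big(O(\log^{2h+1}\frac d{\epsilon\delta})\big)$, Algorithm 1 returns a network of in-degree $O(\log\frac d{\epsilon\delta})$ that satisfies (2) with probability at least $1-\delta$.*

## 5 Proof sketch

In this section, we state three lemmas and derive both theorems from them. The lemmas are proved in full in Appendix A.

By (1), there is a network $P^*\in\mathcal P$ with table entries in $\Gamma$ and

$$H(D,P^*)\le\Delta:=\sqrt{\mathrm{OPT}}+\sqrt\epsilon.$$

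Let $\theta_j^*\in\mathcal C$ be its candidate for slot $j$. Let $D_\ell$ and $P^*_\ell$ denote marginals on the first $\ell$ layers. At stage $\ell$, define

$$M(x,y)=Q(x)P^*(y\mid x),\qquad\kappa=H^2(D_\ell,M)+\epsilon.$$

We measure the error of the medians by

$$\lambda_j(x)=t_j(x)\Big(\sqrt{\hat\theta_j(x)}-\sqrt{\theta_j^*(x)}\Big)^2,\qquad Z=\sum_j\lambda_j,\qquad\psi=\frac Z{1+Z},\qquad\Lambda=\mathbb E_Q\psi.$$

Each $\lambda_j$ depends only on a set $I_j=\mathrm{An}(I_j)$ of at most $a$ coordinates. This is immediate for a known graph. For unknown parents, $Q$ has in-degree at most $2rT$, so each node has at most $(2rT+1)^{h-1}$ ancestors including itself, and $\lambda_j$ reads at most $r(T+1)\le2rT$ nodes.

The usual linear statistic for testing $\hat\theta$ against $\theta^*$ has variance governed by $\mathbb E_QZ$. With rare parent configurations, a few inputs can make this far larger than $\Lambda$. Multiplying the statistic by $g=(1+Z)^{-1/2}$ repairs the variance, but $g$ depends on the unknown $\theta^*$. The first lemma shows that low-degree functions, one per slot, can replace $g$.

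**Lemma 5.1.** *There are functions $u_j$, each a sum of functions of $x_{\mathrm{An}(U)}$ with $|U\setminus I_j|\le k-2a$, such that*

$$e:=\sum_j\lambda_j(u_j-g)^2\qquad\text{satisfies}\qquad\mathbb E_Q\,e\le\frac a{k-2a}\,\Lambda.$$

The bound involves neither $\mathbb E_QZ$ nor the probability of any configuration. We fix one such choice of $(u_j)$ for each pair $(Q,\hat\theta)$.

The second lemma collects what we need from the data. For $v=(v_j)$ with $v_j\in\mathcal F_j$, let

$$W_v(x,y)=\sum_jv_j(x)\big(Y_j-\theta_j^*(x)\big),\qquad\|v\|_*^2=\sum_j\mathbb E_Q\big[\theta_j^*v_j^2\big].$$

**Lemma 5.2.** *For the sample sizes in Theorems 4.1 and 4.2, the following holds with probability at least $1-\delta/2$. For every stage and every $Q$ that the algorithm can build, there is a set $S\subseteq[N]$ of uncorrupted samples, omitting at most $6\kappa N$ indices, such that:*

1. *For all $v$, we have $\operatorname{Avg}_SW_v^2\le5\|v\|_*^2$ and $|\operatorname{Avg}_SW_v|\le8\sqrt\kappa\,\|v\|_*$.*
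2. *For every possible $\hat\theta$, we have $\operatorname{Avg}_S\psi\ge\Lambda/4-7\kappa$ and $\operatorname{Avg}_S\min(1,e)\le4\,\mathbb E_Qe+4\kappa$.*

Call sample $s$ *centered* if, for every slot $j$, both $\{c:c(x_s)\ge\hat\theta_j(x_s)\}$ and $\{c:c(x_s)\le\hat\theta_j(x_s)\}$ have $\mu_j$-mass at least $3/8$. The third lemma shows that the medians are accurate.

**Lemma 5.3.** *Suppose the event of Lemma 5.2 holds and all but $\epsilon N$ samples are centered. Then $\Lambda\le C_1\kappa$ for an absolute constant $C_1$.*

**Proof of Theorems 4.1 and 4.2.** For a known graph, every sample is centered. For unknown parents, fix $s$ and $j$. The values $z$ with $\mu_j(c(x_s)\ge z)<3/8$ form an upper interval of mass less than $3/8$. The median falls in it only if at least half of the $T$ draws do. By Hoeffding's inequality, this has probability at most $e^{-T/32}$. The other side is symmetric. There are $2d$ slots in total, so by Markov's inequality the probability that some stage has more than $\epsilon N$ uncentered samples is at most $4de^{-T/32}/\epsilon\le\delta/2$. Thus Lemma 5.3 applies at every stage with probability at least $1-\delta$.

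Let $\tilde Q(y\mid x)$ be the conditional law after normalization and before rounding. Normalizing a nonzero vector at most doubles its Euclidean distance from any unit vector. We apply this to the square roots of the active entries at each node and use subadditivity to get

$$H^2\big(\tilde Q(\cdot\mid x),P^*(\cdot\mid x)\big)\le\min\{2,4Z(x)\}\le6\psi(x).$$

Let $H_\ell$ be the Hellinger distance between $D_\ell$ and the network after stage $\ell$, with $H_0=0$. By (1) and Lemma 5.3,

$$H_\ell\le H(D_\ell,M)+\sqrt{6\Lambda}+\sqrt\epsilon\le C_2\sqrt\kappa,\qquad C_2=2+\sqrt{6C_1}.$$

The laws $P_\ell^*$ and $M$ share their last layer, so $H(P_\ell^*,M)=H(P_{\ell-1}^*,Q)\le\Delta+H_{\ell-1}$. Hence $\sqrt\kappa\le H_{\ell-1}+3\Delta$. Induction gives $H_h\le(4C_2)^h\Delta$, which implies (2). The running time is established in Appendix A.1. ∎

## 6 Conclusion

In this paper, we showed that rare parent configurations and extreme conditional probabilities do not prevent efficient robust learning of bounded-depth Bayesian networks. One semidefinite program per layer, followed by medians, attains the optimal Hellinger error up to a constant factor.

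Several questions remain. First, our approximation factor is exponential in the depth, and our running time depends on the number of ancestors. We do not know whether arbitrary graphs admit dimension-free error in polynomial time. Second, the implied total variation error is $O(\sqrt\epsilon)$, whereas nearly linear error is known for product distributions and under the assumptions of Cheng et al. (2018). Finally, our constants are very large, so the algorithm is not practical as it stands.

---

## SUPPLEMENTARY MATERIAL

## A Proofs

### A.1 Solving the program

The space $\mathcal F$ is spanned by at most $(d+1)^km^{ak}$ indicators of configurations. Put $n=m(d+1)^km^{ak}=m^{O(a^2)}$, so that $\sum_j\dim\mathcal F_j\le n$.

For two such indicators $\phi,\phi'$, the function $c\,t_j\phi\phi'$ depends on an ancestor-closed set of $O(a^2)$ nodes. Its expectation under $Q$ can therefore be computed exactly by enumeration. Since $Q$ has full support, Gaussian elimination on the Gram matrices yields a basis of each $\mathcal F_j$.

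In these bases, $R_s(f)=\rho_s^\top f$ and $\|f\|_\mu^2=f^\top G_\mu f$, where $\rho_s$ and $G_\mu$ are linear in the variables. Let $\mathbf R$ have rows $\rho_s^\top$, and let $\bar\rho=\operatorname{Avg}\rho_s$. Then (P3) is equivalent to

$$\begin{pmatrix}NI&\mathbf R\\\mathbf R^\top&5G_\mu\end{pmatrix}\succeq0,\qquad\begin{pmatrix}\eta&\bar\rho^\top\\\bar\rho&G_\mu\end{pmatrix}\succeq0.$$

The feasible set is bounded. It has an explicit interior point relative to the equations $\sum_c\mu_{jc}=1$. Take each $\mu_j$ uniform, and set

$$\xi_s=(1-2\nu)\mu,\qquad o_s=1-\nu,\qquad A=\mu\mu^\top+\tfrac12\operatorname{diag}(\mu),\qquad\eta=\tfrac32.$$

Here $G_\mu\succ0$, and each $\rho_s$ is proportional to $\nu$. All inequalities are thus strict for a sufficiently small $\nu>0$ of polynomial bit length.

For a bounded convex set with a separation oracle and a known inner ball, the ellipsoid method returns a feasible point within $\epsilon$ of optimal in time polynomial in the dimension, the encoding lengths and $\log(1/\epsilon)$ (Grötschel et al., 1988). We have $|\mathcal C|=L$ for a known graph and $|\mathcal C|\le(d+1)^rL^{2^r}$ for unknown parents. The claimed running times follow.

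### A.2 Proof of Lemma 5.1

Generate $X\sim Q$ from independent seeds. The seed $\omega_i$ is a random function that assigns to each parent configuration $\pi$ an independent symbol with law $Q(X_i\mid\pi)$. We set $X_i=\omega_i(X_{\mathrm{pa}(i)})$. Since $I_j$ is ancestor-closed, $\lambda_j$ depends only on $\omega_{I_j}$.

We use the Efron–Stein decomposition (O'Donnell, 2014, Chapter 8). A function of independent variables is an orthogonal sum $g=\sum_Ug_U$, where $g_U$ depends only on $\omega_U$, and

$$\sum_U|U|\,\mathbb Eg_U^2=\sum_i\mathbb E\operatorname{Var}_ig.$$

Here $\operatorname{Var}_i$ is the variance over $\omega_i$ with all other seeds fixed.

Let $\tilde u_j=\sum_{|U\setminus I_j|\le k-2a}g_U$. Conditionally on $\omega_{I_j}$, this is the part of $g$ of degree at most $k-2a$ in the remaining seeds. Therefore

$$\mathbb E\big[(\tilde u_j-g)^2\mid\omega_{I_j}\big]\le\frac1{k-2a}\sum_{i\notin I_j}\mathbb E\big[\operatorname{Var}_ig\mid\omega_{I_j}\big].$$

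Multiply by $\lambda_j$, take expectations, and sum over $j$. With $Z_{-i}=\sum_{j:\,i\notin I_j}\lambda_j$, we get

$$\mathbb E\sum_j\lambda_j(\tilde u_j-g)^2\le\frac1{k-2a}\sum_i\mathbb E\big[Z_{-i}\operatorname{Var}_ig\big]. \tag{3}$$

Neither $Z_{-i}$ nor $g_{-i}:=(1+Z_{-i})^{-1/2}$ depends on $\omega_i$. Thus $\mathbb E[Z_{-i}\operatorname{Var}_ig]\le\mathbb E[Z_{-i}(g-g_{-i})^2]$. Since $(1-\sqrt z)^2\le1-z$ on $[0,1]$,

$$Z_{-i}(g-g_{-i})^2=\frac{Z_{-i}}{1+Z_{-i}}\left(1-\sqrt{\frac{1+Z_{-i}}{1+Z}}\right)^2\le\frac{Z-Z_{-i}}{1+Z}.$$

Moreover, $\sum_i(Z-Z_{-i})=\sum_j|I_j|\lambda_j\le aZ$. The right side of (3) is therefore at most $a\Lambda/(k-2a)$.

Finally, let $u_j(x)=\mathbb E[\tilde u_j\mid X=x]$. Both $\lambda_j$ and $g$ are functions of $X$, so Jensen's inequality gives the same bound for $u_j$. The event $\{X=x\}$ equals $\bigcap_i\{\omega_i(x_{\mathrm{pa}(i)})=x_i\}$. Given this event, the seeds remain independent, and the law of $\omega_i$ depends only on $(x_i,x_{\mathrm{pa}(i)})$. Hence $\mathbb E[g_U\mid X=x]$ depends only on $x_{\mathrm{An}(U)}$, and $u_j$ has the required form. ∎

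### A.3 Proof of Lemma 5.2

Fix a stage and a network $Q$. Abbreviate $D=D_\ell$ and $H=H(D_\ell,M)$.

*Population bounds.* Under $M$, the nodes of $V_\ell$ are independent given $x$, and each active slot satisfies $\mathbb E[Y_j\mid x]=\theta_j^*(x)$. Within one node,

$$\operatorname{Var}\Big(\sum_jv_jY_j\,\Big|\,x\Big)\le\sum_j\theta_j^*v_j^2.$$

It follows that $\mathbb E_MW_v=0$ and $\mathbb E_MW_v^2\le\|v\|_*^2$.

Let $\Phi$ list an orthonormal basis of the space $\{W_v\}$ in $L^2(M)$. It has at most $n$ entries. Define

$$\mathcal E=\big\{(x,y):D(x,y)\le4M(x,y),\ \|\Phi(x,y)\|_2^2\le n/\epsilon\big\}.$$

Where $D>4M$, we have $(\sqrt D-\sqrt M)^2\ge D/4\ge M$. Markov's inequality gives $M(\|\Phi\|_2^2>n/\epsilon)\le\epsilon$. Consequently,

$$D(\mathcal E^c)\le4\kappa,\qquad M(\mathcal E^c)\le\kappa.$$

Let $W=z^\top\Phi$ for a unit vector $z$. Then $\mathbb E_D[\mathbb 1_{\mathcal E}W^2]\le4$. On $\mathcal E$ we have $|D-M|\le3\sqrt M\,|\sqrt D-\sqrt M|$, so Cauchy–Schwarz gives

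$$\big|\mathbb E_D[\mathbb 1_{\mathcal E}W]\big|\le\sum_{\mathcal E}|D-M|\,|W|+\big|\mathbb E_M[\mathbb 1_{\mathcal E^c}W]\big|\le3H+\sqrt\kappa\le4\sqrt\kappa.$$

*Concentration.* Consider the following events for the sample before corruption.

(a) At most $5\kappa N$ samples lie outside $\mathcal E$.

(b) Each entry of $\mathbb 1_{\mathcal E}\Phi\Phi^\top$ has empirical mean within $1/n$ of its expectation.

(c) Each entry of $\mathbb 1_{\mathcal E}\Phi$ has empirical mean within $\sqrt{\epsilon/n}$ of its expectation.

(d) For each $\hat\theta$ and each $\varphi\in\{\psi,\min(1,e)\}$, the empirical mean of $\varphi$ lies between $\frac12\mathbb E_D\varphi-\epsilon$ and $2\,\mathbb E_D\varphi+\epsilon$.

The entries in (b) are bounded by $n/\epsilon$ and have second moment at most $4n/\epsilon$. Those in (c) are bounded by $\sqrt{n/\epsilon}$ and have second moment at most $4$. By Bernstein's inequality, each scalar condition above fails with probability at most $2\exp(-\Omega(N\epsilon/n^3))$.

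The pair $(Q,\hat\theta)$ is determined by $T$ candidates for each of at most $m$ slots. Across all stages, there are at most $h|\mathcal C|^{mT}$ possible pairs, where $|\mathcal C|$ is the size of the largest candidate set. A union bound gives (a)–(d) for all of them, with probability at least $1-\delta/2$, once

$$N\ge C'n^3\epsilon^{-1}\big(mT\log|\mathcal C|+\log(nh/\delta)\big)$$

for an absolute constant $C'$. The stated sample sizes satisfy this. Because the bound is uniform, $Q$ and $\hat\theta$ may depend on the data and on the adversary.

*Corruption.* Let $S$ consist of the uncorrupted samples in $\mathcal E$. By (a), it omits at most $6\kappa N$ indices. The error matrix in (b) has operator norm at most $1$. Thus the clean empirical mean of $\mathbb 1_{\mathcal E}W^2$ is at most $5$, and so is $\operatorname{Avg}_SW^2$.

By Cauchy–Schwarz, deleting $\epsilon N$ terms changes the average of $\mathbb 1_{\mathcal E}W$ by at most $\sqrt{5\epsilon}$. Together with (c), this gives

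$$|\operatorname{Avg}_SW|\le4\sqrt\kappa+\sqrt\epsilon+\sqrt{5\epsilon}\le8\sqrt\kappa.$$

Rescaling proves the first claim.

For $\varphi(x)\in[0,1]$, the triangle inequality in $\ell_2$ gives $|\sqrt{\mathbb E_D\varphi}-\sqrt{\mathbb E_Q\varphi}|\le H$. Each of the two expectations is therefore at most twice the other plus $2H^2$. With (d), we obtain

$$\tfrac14\mathbb E_Q\varphi-7\kappa\le\operatorname{Avg}_S\varphi\le4\,\mathbb E_Q\varphi+4\kappa.$$

This proves the second claim. ∎

### A.4 Proof of Lemma 5.3

Set

$$\tau=1/4480,\qquad K=128(1+16/\tau),\qquad C_0=64K+2.$$

Lemma 5.1 then gives $\mathbb E_Qe\le\Lambda/(64K)$. Since $\Lambda\le1$, we may assume $\kappa\le1/64$.

**Step 1: the program has small value.** Let each $\mu_j$ be the point mass at $\theta_j^*$, and let $A=\mu\mu^\top$. Set $(o_s,\xi_s)=(0,0)$ for $s\in S$ and $(o_s,\xi_s)=(1,\mu)$ otherwise. With $v_j=f_{j\theta_j^*}$, we have $R_s(f)=\mathbb 1[s\in S]\,W_v(x_s,y_s)$ and $\|f\|_\mu=\|v\|_*$. By Lemma 5.2, this point is feasible with $\eta=64\kappa$.

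The point computed by the algorithm therefore has $\eta\le65\kappa$. All variables below refer to that point.

**Step 2: a test family.** Define the candidates that are *far* at $x$ by

$$F_j(x)=\Big\{c:\Big(\sqrt{c(x)}-\sqrt{\theta_j^*(x)}\Big)^2\ge\lambda_j(x)\Big\}.$$

Let $\beta_{jc}(x)=\lambda_j(x)/(\theta_j^*(x)-c(x))$ if $\lambda_j(x)>0$ and $c\in F_j(x)$, and let $\beta_{jc}(x)=0$ otherwise. Factoring $\theta_j^*-c$ as a difference of squares gives

$$\beta_{jc}^2\max\{c,\theta_j^*\}\le\lambda_j. \tag{4}$$

Put $f_{jc}=\beta_{jc}u_j$. The function $\beta_{jc}$ vanishes when $t_j=0$, and it reads only $I_j$ and at most $a$ further coordinates. Hence $f_{jc}\in\mathcal F_j$.

Since $Zg^2=\psi$,

$$\sigma^2:=\mathbb E_Q\sum_j\lambda_ju_j^2\le2\Lambda+2\,\mathbb E_Qe\le4\Lambda.$$

By (4), $\|f\|_\mu\le\sigma$. Write $R_s=R_s(f)$. Applying (P3), and Cauchy–Schwarz to the indices outside $S$, gives

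$$\operatorname{Avg}_SR_s^2\le5\sigma^2,\qquad|\operatorname{Avg}_SR_s|\le\big(\sqrt{65}+\sqrt{30}\big)\sqrt\kappa\,\sigma\le14\sqrt\kappa\,\sigma. \tag{5}$$

Split $Y_j-c=(\theta_j^*-c)+(Y_j-\theta_j^*)$. With all functions evaluated at sample $s$, this gives

$$R_s=B_s+\mu^\top\zeta_s-\xi_s^\top\zeta_s,$$

where

$$B_s=\sum_j\lambda_ju_jw_{sj},\qquad w_{sj}=\sum_{c\in F_j(x_s)}(\mu_{jc}-\xi_{s,jc})\in[0,1],\qquad\zeta_{s,jc}=f_{jc}\,(Y_j-\theta_j^*).$$

**Step 3: the noise terms are small.** For a vector $z=(z_{jc})$ that does not depend on $s$, we have $z^\top\zeta_s=W_v(x_s,y_s)$ with $v_j=\sum_cz_{jc}f_{jc}$. For $z=\mu$, Jensen's inequality and (4) give $\|v\|_*\le\sigma$. Lemma 5.2 yields

$$\operatorname{Avg}_S(\mu^\top\zeta_s)^2\le5\sigma^2,\qquad|\operatorname{Avg}_S\mu^\top\zeta_s|\le8\sqrt\kappa\,\sigma. \tag{6}$$

The vector $\xi_s$ does depend on $s$, and we control it through (P2). Write $A\succeq0$ as a sum of matrices $zz^\top$ and apply Lemma 5.2 to each. With $f_j=(f_{jc})_c$,

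$$\operatorname{Avg}_S\zeta_s^\top A\zeta_s\le5\sum_j\mathbb E_Q\big[\theta_j^*f_j^\top A_{jj}f_j\big]\le10\sum_{j,c}\mu_{jc}\,\mathbb E_Q\big[\theta_j^*f_{jc}^2\big]\le10\sigma^2.$$

Constraint (P2) also gives $(\xi_s^\top\zeta_s)^2\le o_s\,\zeta_s^\top A\zeta_s$. Since $o_s\le1$ and $\operatorname{Avg}o_s\le65\kappa$, we obtain

$$\operatorname{Avg}_S(\xi_s^\top\zeta_s)^2\le10\sigma^2,\qquad|\operatorname{Avg}_S\xi_s^\top\zeta_s|\le\sqrt{650\kappa}\,\sigma\le26\sqrt\kappa\,\sigma. \tag{7}$$

Combining (5)–(7) with $\sigma^2\le4\Lambda$ gives

$$\operatorname{Avg}_SB_s^2\le60\sigma^2\le240\Lambda,\qquad|\operatorname{Avg}_SB_s|\le96\sqrt{\kappa\Lambda}. \tag{8}$$

**Step 4: the remaining term controls the error.** Let $\chi_s$ be $1$ if sample $s$ is not centered and $0$ otherwise. We claim that, at every sample,

$$\psi\le8B_s+\tau B_s^2+K\big(\min(1,e)+o_s+\chi_s\big). \tag{9}$$

We always have $\psi\le1$ and $8B_s+\tau B_s^2\ge-16/\tau$. By the choice of $K$, (9) therefore holds if $\chi_s=1$, if $o_s>1/8$, or if $e\ge1/128$.

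Suppose none of these occurs. The set $F_j(x_s)$ contains every candidate whose value is at $\hat\theta_j(x_s)$ or beyond it, on the side away from $\theta_j^*(x_s)$. It has $\mu_j$-mass at least $3/8$, so (P1) gives $w_{sj}\ge3/8-o_s\ge1/4$. Writing $u_j=g+(u_j-g)$ and applying Cauchy–Schwarz,

$$B_s\ge\tfrac14Zg-\sqrt{Ze}=\sqrt Z\Big(\tfrac14\sqrt\psi-\sqrt e\Big).$$

- If $Z\ge1$, then $\psi\ge1/2$ and $\sqrt e\le\sqrt\psi/8$. Hence $B_s\ge\sqrt{Z\psi}/8\ge\psi/8$.
- If $Z<1$, then $Z\le2\psi$. Since $Zg\ge\psi$, we get $B_s\ge\psi/4-\sqrt{2\psi e}\ge\psi/8-4e$.

In both cases $\psi\le8B_s+32e$, which proves (9).

**Step 5: averaging.** Average (9) over $S$. By Lemma 5.2, (8), $\operatorname{Avg}o_s\le65\kappa$ and $\operatorname{Avg}\chi_s\le\kappa$,

$$\frac\Lambda4-7\kappa\le768\sqrt{\kappa\Lambda}+240\tau\Lambda+4K\,\mathbb E_Qe+70K\kappa.$$

Each of the two middle terms on the right is at most $\Lambda/16$. Therefore

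$$\frac\Lambda8\le768\sqrt{\kappa\Lambda}+(70K+7)\kappa.$$

Solving this quadratic inequality in $\sqrt\Lambda$ gives $\Lambda\le C_1\kappa$ for an absolute constant $C_1$. ∎
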